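\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\soft}{soft}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Sh}{\widehat\Sigma}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}

\title{Short Steps, Exact Signs: A Refutation and a Short Repair\\ of Finite-Time DAG Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
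\maketitle

\begin{abstract}
Wu and Li (arXiv:2601.18189) state that their smoothed proximal gradient method, SPG-AHOC, finds the signed support of a linear structural equation model after finitely many iterations. \textbf{That theorem is false, so it cannot be proved at full strength.} For every DAG with at least one edge, two of its hypotheses imply that, with probability exponentially close to one, no two consecutive iterates have the true support.

We then give a short proof of corrected statements. Its core is a deterministic \textbf{locking theorem}, proved by one Schur complement computation on a single iterate. It uses no primal--dual witness, no convergence of the iterates and no manifold identification theorem. It yields the claimed conclusion for SPG-AHOC when a causal order is supplied, and for an unsmoothed variant when the run starts near the truth. Both results need a stronger signal condition than the original, and an example shows that the original one does not suffice.
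\end{abstract}

\section{Introduction}

A causal graph is a pattern of zeros, whereas a gradient method moves through real matrices. Since NOTEARS \citep{zheng} expressed acyclicity as a smooth equation, it has been natural to ask whether such a method can reach the right zeros exactly. Wu and Li \citep[Theorem 3.7]{wuli} answer yes for SPG-AHOC, which combines soft thresholding with a smoothed acyclicity penalty. They assume restricted strong convexity, irrepresentability and a beta-min condition.

\textbf{The Gap: Reverse Edges Are Not Noise.}
A child predicts its parent, so least squares pulls on the reverse of a true edge even with infinite data. The smoothed penalty exerts no force on a zero entry. Only the $L_1$ threshold can resist the pull, and the beta-min condition caps that threshold at about a quarter of what is needed. The closest earlier observation is due to Wei, Gao and Yu \citep{wei}: an acyclic matrix is stationary for the NOTEARS augmented Lagrangian only if it is stationary for the score. The vanishing of an even penalty's derivative at zero entries is also used in \citep{wu2}. We add that the hypotheses of \citep{wuli} force this obstruction on every nonempty graph. We know of no earlier refutation.

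\textbf{Our Solution: Test the Iterate Directly.}
The usual proof of finite-time recovery, which \citep{wuli} follows, has three parts. One shows that a minimizer has the right support and is nondegenerate \citep{wainwright}, that the iterates converge to it, and that nearby iterates share its support. Vaiter, Peyr\'e and Fadili \citep{vaiter} carry this out for convex problems, and Nutini, Schmidt and Hare \citep{nutini} give an elementary proof of the third part. We avoid the minimizer altogether. Each iterate satisfies exact optimality conditions in which the last step appears as extra noise, and irrepresentability can be applied to those conditions.

Both ingredients are known. The optimality identity for an iterate appears, for example, in \citep{fadili}, where it is combined with convergence and a sensitivity theorem. The Schur complement computation is the one van de Geer and B\"uhlmann apply to Lasso minimizers \citep{vdgb}, \citep[Chapter 7]{bvdg}. The simplification comes from applying the second to the first.

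\textbf{Contributions.}
\begin{itemize}
\item \textbf{Refutation.} The recovery theorem of \citep{wuli} fails for every nonempty DAG that meets its hypotheses, for every starting point (Theorem~\ref{thm:false}).
\item \textbf{A Shorter Argument.} Vanishing steps give exact signs in finite time (Theorem~\ref{thm:lock}). The proof, in Appendix~\ref{app:lock}, replaces all three parts above.
\item \textbf{Corrected Guarantees.} We verify the hypotheses of that theorem in two DAG settings, with exponentially small failure probability (Theorem~\ref{thm:main}).
\end{itemize}

\section{Theoretical Analysis of the Acyclicity Penalty}
\label{sec:penalty}

\subsection{The Model and Its Score}

As in \citep{wuli}, we use the squared loss for a linear structural equation model. Let $x=W^{*\top}x+z\in\mathbb R^d$, where the $z_i$ are independent, centered and sub-Gaussian with positive variances. The support $S$ of $W^*$ is a nonempty DAG, and $(i,j)$ denotes the edge $i\to j$. Put $b=\min_{e\in S}|W^*_e|$ and $\Sigma=\mathbb E[xx^\top]\succ0$. The rows of $X$ are $N$ independent samples, and
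\[
\Sh=\frac{X^\top X}{N},\qquad f(W)=\frac1{2N}\norm{X-XW}_F^2,\qquad \nabla f(W)=\Sh(W-I).
\]
We regard $W$ as a vector indexed by pairs $e=(i,j)$. The Hessian of $f$ is $H:\Delta\mapsto\Sh\Delta$, and its population version is $H^\circ:\Delta\mapsto\Sigma\Delta$. On blocks of these operators, $\norm{\cdot}_\infty$ is the largest absolute row sum. The diagonal of $W$ may be free or fixed at zero. Coordinates fixed at zero are deleted from all index sets.

The letters $c,C$ denote positive constants that depend only on the model and on the parameters $\alpha,\epsilon,\gamma$ below. Products of sub-Gaussian variables are sub-exponential, so Bernstein's inequality \citep[Section 2.8]{vershynin} and a union bound give
\begin{equation}\label{eq:conc}
\mathbb P\bigl(\norm{\Sh-\Sigma}_{\max}>r\bigr)\le 2d^2e^{-cNr^2}\qquad(0<r\le1).
\end{equation}

Let $B$ be the set of \emph{backward} pairs $(i,j)$, those for which $S$ contains a directed path from $j$ to $i$, possibly of length zero. Then $B\cap S=\emptyset$. If $(i,j)\notin B$, then $x_i$ is independent of $z_j$. Thus the score $G=\nabla f(W^*)$ satisfies
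\begin{equation}\label{eq:score}
G=-\mathbb E[xz^\top]+(\Sh-\Sigma)(W^*-I),\qquad
|G_e|\le C\norm{\Sh-\Sigma}_{\max}\quad(e\notin B).
\end{equation}

\subsection{The Smoothed Iteration}

Fix $\alpha\in[0,1)$ and $\epsilon>0$. For an entrywise nonnegative matrix $M$, let
\[
\psi(M)=\tr\exp\Bigl(\frac{M}{\norm{M}_F+\epsilon}\Bigr)-d .
\]
This is nonnegative, and it vanishes exactly when $\supp M$ is acyclic. For $\delta>0$ and $\mu,\rho\ge0$, the smoothed penalty of \citep{wuli} is
\[
\widetilde P=\mu\tilde h+\tfrac\rho2\tilde h^2,\qquad \tilde h(W)=\psi(\widetilde M),\qquad
\widetilde M_e=\alpha W_e^2+(1-\alpha)\sqrt{W_e^2+\delta^2}.
\]
Let $\soft(y,t)=\sign(y)\max(|y|-t,0)$, applied entrywise. With $L_1$ weight $\lambda>0$ and step size $\eta>0$, the SPG-AHOC update is
\begin{equation}\label{eq:spg}
W_{k+1}=\soft\bigl(W_k-\eta\nabla(f+\widetilde P)(W_k),\ \eta\lambda\bigr).
\end{equation}

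\begin{lemma}[Smoothed Penalty]\label{lem:smooth}
The gradient of $\widetilde P$ is Lipschitz, and:
\begin{enumerate}
\item[(i)] $\partial_e\widetilde P(W)=0$ whenever $W_e=0$.
\item[(ii)] If $W$ is strictly upper triangular and $i<j$, then $|\partial_{ij}\widetilde P(W)|\le C(\mu+\rho)\delta$.
\item[(iii)] The $S^c\times S$ block of $\nabla^2\widetilde P(W^*)$ is zero, and its $S\times S$ block tends to zero as $\delta\to0$.
\end{enumerate}
\end{lemma}
\textit{Implication: no choice of $\mu$, $\rho$ or $\delta$ helps to keep an absent edge absent.}

\subsection{The Unsmoothed Iteration}

Before smoothing, the penalty of \citep{wuli} is $P(|W|)$, where for $A\ge0$
\[
P=\mu g+\tfrac\rho2g^2,\qquad g(A)=\psi\bigl(\alpha A\circ A+(1-\alpha)A\bigr).
\]
The objective is then $\Phi(W)=f(W)+\lambda\norm{W}_1+P(|W|)$. Since $P$ is smooth at every nonzero $A\ge0$, we can linearize it in $|W|$. This moves its gradient into the thresholds:
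\begin{equation}\label{eq:rew}
W_{k+1}=\soft\bigl(W_k-\eta\nabla f(W_k),\ \eta T_k\bigr),\qquad T_{k,e}=\lambda+(\partial_eP)(|W_k|).
\end{equation}
The device is the local linear approximation of Zou and Li \citep{zouli}. Wei, Gao and Yu \citep{wei} use it for acyclicity penalties in a local search, and they relate the weights to directed paths. The next lemma quantifies that relation on the compact convex set
\[
\cA=\{A\ge0:\norm{A-|W^*|}_F\le b/2\}.
\]

\begin{lemma}[Unsmoothed Penalty]\label{lem:exact}
On $\cA$, with constants independent of $\mu$ and $\rho$,
\[
P(A)\ge c\mu\sum_{e\in B}A_e,\qquad
\partial_eP\ge c\mu\mathbf 1_{\{e\in B\}}-CP\quad(\text{all }e),\qquad
\partial_eP\le CP\quad(e\in S).
\]
\end{lemma}
\textit{Implication: where $P$ is small, the thresholds rise on backward pairs and stay near $\lambda$ on true edges.}

Both lemmas are proved in Appendix~\ref{app:penalty}.

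\section{Theoretical Guarantees: What Fails and What Holds}

\subsection{Statistical Assumptions}

The three hypotheses of \citep{wuli} are as follows.

\begin{assumption}[Local Restricted Strong Convexity]\label{a:rsc}
For some $\kappa>0$ and all sufficiently small $\Delta$ supported on $S$, we have
$f(W^*+\Delta)-f(W^*)-\ip{\nabla f(W^*)}{\Delta}\ge\frac\kappa2\norm{\Delta}_F^2$.
\end{assumption}

Equivalently, $H_{SS}\succeq\kappa I$. The population form is $H^\circ_{SS}\succeq\kappa I$.

\begin{assumption}[Irrepresentability]\label{a:irr}
The Hessian $\mathcal H$ satisfies $\norm{\mathcal H_{S^cS}\mathcal H_{SS}^{-1}}_\infty\le1-\gamma$ for some $\gamma\in(0,1]$.
\end{assumption}

In \citep{wuli}, $\mathcal H=\nabla^2(f+\widetilde P)(W^*)$. By \eqref{eq:conc} and Lemma~\ref{lem:smooth}(iii), the two blocks involved approach those of $H^\circ$ as $N\to\infty$ and $\delta\to0$.

\begin{assumption}[Beta-Min]\label{a:min}
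$b\ge4\lambda/\kappa$.
\end{assumption}

We say that a run \emph{recovers $W^*$} if there is $K<\infty$ such that $\sign(W_k)=\sign(W^*)$, and hence $\supp W_k=S$, for all $k\ge K$. Theorem 3.7 of \citep{wuli} asserts that under these assumptions the iteration \eqref{eq:spg} recovers $W^*$ with probability at least $1-c_1e^{-c_2N}$. Its step size is any $\eta<1/L$, where $L$ is a Lipschitz constant of $\nabla(f+\widetilde P)$.

\subsection{Main Results}

\begin{theorem}[Failure of SPG-AHOC]\label{thm:false}
With probability at least $1-2d^2e^{-cN}$ the following holds. If Assumption~\ref{a:rsc}, in sample or population form, and Assumption~\ref{a:min} are satisfied, then every step of \eqref{eq:spg}, with any $\eta,\delta>0$ and $\mu,\rho\ge0$, obeys
\[
\supp W_k\subseteq S\quad\Longrightarrow\quad\supp W_{k+1}\not\subseteq S .
\]
In particular, no run recovers $W^*$.
\end{theorem}
\textit{Implication: line search, multiplier updates, smaller $\delta$ and even starting at $W^*$ are of no help.}

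The proof is in Appendix~\ref{app:false}. Section~\ref{sec:two} gives a model that satisfies all three assumptions, which completes the refutation.

\begin{remark}[Where the Original Proof Breaks]
Step 1.3 of \citep[Appendix B]{wuli} asserts that $G_{S^c}$ concentrates at zero. By \eqref{eq:score}, it concentrates at $-\mathbb E[xz^\top]_{S^c}$, which is nonzero. There are two further gaps. Step 1.4 drops the factor $\sqrt{|S|}$ from the bound of Step 1.2. Step 2.2 assumes that a nonconvex iteration converges to one chosen stationary point.
\end{remark}

The next theorem is the valid principle behind the claim. It is deterministic, and in it $H$ may be any positive semidefinite matrix.

\begin{theorem}[Finite-Time Locking]\label{thm:lock}
Let $H\succeq0$ have $H_{SS}$ invertible, let $\eta,\lambda>0$ and $\gamma\in(0,1]$, and suppose that
\[
\norm{H_{S^cS}H_{SS}^{-1}}_\infty\le1-\gamma,\qquad b\ge2\lambda\norm{H_{SS}^{-1}}_\infty .
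\]
Let
\[
W_{k+1}=\soft\bigl(W_k-\eta[H(W_k-W^*)+\xi_k],\ \eta T_k\bigr),\qquad T_k\ge0 .
\]
Suppose that $W_{k+1}-W_k\to0$ and that, for all large $k$,
\begin{equation}\label{eq:margin}
T_{k,e}+|\xi_{k,e}|\le(1+\tfrac\gamma2)\lambda\quad(e\in S),\qquad
T_{k,e}-|\xi_{k,e}|\ge(1-\tfrac\gamma2)\lambda\quad(e\notin S).
\end{equation}
Then the run recovers $W^*$.
\end{theorem}

When all thresholds equal $\lambda$, condition \eqref{eq:margin} reads $\norm{\xi_k}_\infty\le\gamma\lambda/2$. This is the noise level used in \citep{wuli}.

\begin{theorem}[Corrected Finite-Time Structure Recovery]\label{thm:main}
Suppose that $H^\circ$ satisfies Assumption~\ref{a:irr}. In each case below there are $c_1,c_2>0$, independent of $N$, such that with probability at least $1-c_1e^{-c_2N}$ all the runs described recover $W^*$.
\begin{enumerate}
\item[(a)] \textbf{SPG-AHOC with a causal order.} Label the nodes so that $W^*$ is strictly upper triangular, and fix $W_{ij}=0$ for $i\ge j$. Assume
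\begin{equation}\label{eq:bmin}
b>2\lambda\norm{(H^\circ_{SS})^{-1}}_\infty .
\end{equation}
Run \eqref{eq:spg} from any starting point, with any $\mu,\rho\ge0$, with $\eta<1/L$, and with $(\mu+\rho)\delta\le c\lambda$ for a suitable constant $c$.
\item[(b)] \textbf{The unsmoothed iteration, without an order.} There is $\theta>0$, depending only on the model and $\alpha,\epsilon,\gamma$, for which the following runs qualify. Take $\lambda\le\theta$, $\mu\ge1/\theta$ and $\rho\ge0$. Run \eqref{eq:rew} from any point of
\[
\cZ=\{W:\norm{W-W^*}_F\le b/2,\ \ \Phi(W)\le\Phi(W^*)+\theta\lambda\},
\]
which is a neighborhood of $W^*$. Use $\eta<1/L$, where now $L$ is $\norm{\Sh}_\op$ plus a Lipschitz constant of $\nabla P$ on $\cA$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:lock} and~\ref{thm:main} are proved in Appendix~\ref{app:main}.

\begin{remark}[The Signal Condition]
The matrix $H^\circ_{SS}$ is block diagonal, with one block for each parent set. If every node has at most $p$ parents, the population form of Assumption~\ref{a:rsc} gives $\norm{(H^\circ_{SS})^{-1}}_\infty\le\sqrt p/\kappa$. For $p\le3$, the original Assumption~\ref{a:min} therefore implies \eqref{eq:bmin}. That a known order reduces DAG estimation to penalized regressions is classical \citep{shojaie}.
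\end{remark}

\section{Examples}

\subsection{Two Nodes: The Original Hypotheses Can Be Met}\label{sec:two}

Let $x_1=z_1$ and $x_2=x_1/2+z_2$, with Gaussian noises of variances $1$ and $v$. Take $\kappa=1/2$, $\lambda=1/16$ and $\gamma=1/4$. Then $b=1/2=4\lambda/\kappa$ and $H^\circ_{SS}=1$. The only nonzero entry of $H^\circ_{S^cS}$ is $1/2$, at coordinate $(2,2)$, if that coordinate is free.

Fix any $\mu,\rho$ and any sufficiently small $\delta$. By \eqref{eq:conc} and Lemma~\ref{lem:smooth}(iii), Assumptions~\ref{a:rsc}--\ref{a:min} hold with probability tending to one, whether or not the Hessian includes the penalty. They also hold in population form. Yet by Theorem~\ref{thm:false} the probability of recovery tends to zero. The case $v=1$ is identifiable within the equal-variance model \citep{peters}, so lack of identifiability is not the cause.

For $v=3/4$ the law of $(x_1,x_2)$ is symmetric. The graphs $1\to2$ and $2\to1$ then generate the same data and satisfy the same assumptions. No procedure that sees only the data can succeed with probability above $1/2$ on both. Some further information, such as the order in (a) or the starting point in (b), is therefore necessary.

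\subsection{Many Parents: The Original Beta-Min Condition Is Too Weak}

Take standard Gaussian noises, $b=10^{-3}$, $\lambda=b/12$, and
\[
x_0=z_0,\qquad x_i=\frac{x_0}{20}+z_i\quad(1\le i\le400),\qquad y=b\Bigl(x_0-\sum_{i=1}^{400}x_i\Bigr)+z_y .
\]
Let $J=\{0,\dots,400\}$, $s=(1,-1,\dots,-1)$ and $\Theta=\Sigma_{JJ}^{-1}$. The nonzero entries of $\Theta$ are $\Theta_{00}=2$, $\Theta_{0i}=\Theta_{i0}=-1/20$ and $\Theta_{ii}=1$. Its eigenvalues, $1$ and $(3\pm\sqrt5)/2$, are below $3$. So Assumptions~\ref{a:rsc} and~\ref{a:min} hold in population form with $\kappa=1/3$. The absolute row sums in Assumption~\ref{a:irr} lie in $\{0,1/20,19b,401b\}$, so $H^\circ$ satisfies it with $\gamma=1/2$.

Suppose that a run of either iteration, with $\eta\le1/\norm{\Sh}_\op$, recovers $W^*$. The weights $w_k$ into $y$ then eventually satisfy
\[
w_{k+1}=w_k-\eta\bigl[\Sh_{JJ}(w_k-bs)+\lambda s+\xi_k\bigr].
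\]
For \eqref{eq:spg}, Lemma~\ref{lem:smooth}(ii) gives $\norm{\xi_k}_\infty\le\norm{G_S}_\infty+C(\mu+\rho)\delta$. For \eqref{eq:rew} the last term is absent, because \eqref{eq:dpsi} below vanishes on the edges of a DAG. The linear part of the recursion is a contraction, so
\[
\limsup_k\norm{w_k-(bs-\lambda\Sh_{JJ}^{-1}s)}_2\le\norm{\Sh_{JJ}^{-1}}_\op\limsup_k\norm{\xi_k}_2 .
\]
But $(bs-\lambda\Theta s)_0=b-22\lambda=-10\lambda$. For small $\delta$, with probability tending to one, the weight of $0\to y$ is eventually negative. This contradicts recovery.

\section{Limitations and Future Work}

\textbf{Strength of the Result.} Theorem~\ref{thm:main} is not the statement of \citep{wuli}. Part (a) needs an order. Part (b) changes the update and is local: it shows that the iteration produces and keeps exact zeros near $W^*$, but not how to get near $W^*$.

\textbf{Quantitative Scope.} The positive results concern one inner loop, with fixed $\mu,\rho,\eta$. We have not tracked how $\theta$ and $c_2$ depend on the dimension. In (b), the proof gives $c_2=c\theta^2\lambda^2$.

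\section{Conclusion}

Under the hypotheses of \citep{wuli}, SPG-AHOC cannot stay on the true support, because smoothing leaves reverse edges unopposed. Once those edges are excluded by an order or held by larger thresholds, finite-time recovery for small enough $\lambda$ follows from vanishing steps and the positivity of a Schur complement.

\appendix

\section{Proofs for Section \ref{sec:penalty}}\label{app:penalty}

For nonzero $M\ge0$, put $D=\norm{M}_F+\epsilon$, $Q=M/D$ and $t=\tr(Qe^Q)$. Then $\norm{Q}_F<1$, and the chain rule gives
\begin{equation}\label{eq:dpsi}
\frac{\partial\psi}{\partial M_{ij}}=\frac1D\Bigl[(e^Q)_{ji}-t\,\frac{M_{ij}}{\norm{M}_F}\Bigr].
\end{equation}

\subsection{Proof of Lemma \ref{lem:smooth}}

Take $M=\widetilde M$. Its entries are positive, so $\widetilde P$ is smooth. Also $0\le\tilde h\le C$ and
\begin{equation}\label{eq:pref}
\frac1D\Bigl|\frac{\partial\widetilde M_e}{\partial W_e}\Bigr|\le\frac{2\alpha|W_e|+1}{\alpha W_e^2+\epsilon}\le C .
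\end{equation}
The first two derivatives of $M\mapsto Q$ are $O(1/D)$ and $O(1/D^2)$, and $|\partial^2\widetilde M_e/\partial W_e^2|\le2+1/\delta$. With \eqref{eq:pref}, this shows that $\nabla^2\widetilde P$ is bounded.

\textbf{(i)} The function $\widetilde P$ is even in each coordinate.

\textbf{(ii)} The entries of $Q$ on and below the diagonal are at most $\delta/\epsilon$. Replacing them by zero makes both $(e^Q)_{ji}$ and $t$ vanish. These two quantities are Lipschitz on the unit ball, so both are at most $C\delta$. Now use \eqref{eq:dpsi}, \eqref{eq:pref} and $\nabla\widetilde P=(\mu+\rho\tilde h)\nabla\tilde h$.

\textbf{(iii)} For $e\notin S$, differentiate (i) along a coordinate in $S$. This gives the first claim. For $W$ supported on $S$ and near $W^*$, the entries of $\widetilde M$ off $S$ equal $(1-\alpha)\delta$. So $\widetilde P$ extends to a smooth function of $(W_S,\delta)$ near $(W^*_S,0)$. It vanishes identically at $\delta=0$, because $S$ is acyclic. This gives the second claim. \qed

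\subsection{Proof of Lemma \ref{lem:exact}}

Take $M=\alpha A\circ A+(1-\alpha)A$ with $A\in\cA$. Then $\epsilon\le D\le C$ and $Q\ge cA$ entrywise, so $Q_e\ge c$ on $S$. We record three facts.

First, if $(i,j)\in B$, a path in $S$ of some length $l<d$ gives $(Q^l)_{ji}\ge c$. Hence $(e^Q)_{ji}\ge c$ and $g\ge Q_{ij}(Q^l)_{ji}/(l+1)!\ge cA_{ij}$.

Second, if $(i,j)\in S$, then $(e^Q)_{ji}\le t/Q_{ij}\le Ct$.

Third, $t\le Cg$. Indeed, the characteristic polynomial of $Q$ has bounded coefficients. By Cayley--Hamilton and induction, $Q^n$ is a combination of $I,\dots,Q^{d-1}$ with coefficients of size at most $C^n$. So $e^Q$ is such a combination with bounded coefficients. All $\tr Q^l$ are nonnegative, and therefore $t\le C\sum_{l=1}^d\tr Q^l\le Cg$.

The factor $(2\alpha A_e+1-\alpha)/D$ lies between two positive constants. The three facts and \eqref{eq:dpsi} thus give
\[
g\ge c\sum_{e\in B}A_e,\qquad \partial_eg\ge c\mathbf 1_{\{e\in B\}}-Cg\quad(\text{all }e),\qquad \partial_eg\le Cg\quad(e\in S).
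\]
The lemma follows from $P\ge\mu g$, $\nabla P=(\mu+\rho g)\nabla g$ and $(\mu+\rho g)g\le2P$. \qed

\section{Proof of Failure (Theorem \ref{thm:false})}\label{app:false}

Let $i$ be the first node in a topological order that has a parent. Let $j$ be one of its parents, and put $w=W^*_{ji}$. All parents of $i$ are roots, so they are independent and $\Sigma_{ij}=w\Sigma_{jj}$. By \eqref{eq:conc}, with the stated probability,
\[
\Sh_{jj}\le2\Sigma_{jj},\qquad|\Sh_{ij}|>\tfrac12|w|\Sigma_{jj}.
\]
Assumption~\ref{a:rsc} along the coordinate $(j,i)$ gives $\kappa\le\Sh_{jj}$, or $\kappa\le\Sigma_{jj}$ in population form. In either case Assumption~\ref{a:min} yields
\[
\lambda\le\tfrac14\kappa|w|\le\tfrac12|w|\Sigma_{jj}<|\Sh_{ij}| .
\]
Suppose $\supp W_k\subseteq S$. Since $j$ is a root, column $j$ of $W_k$ is zero. So $\partial_{ij}f(W_k)=-\Sh_{ij}$, while $\partial_{ij}\widetilde P(W_k)=0$ by Lemma~\ref{lem:smooth}(i). Hence
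\[
(W_{k+1})_{ij}=\soft(\eta\Sh_{ij},\eta\lambda)\ne0,
\]
although $(i,j)\notin S$. \qed

\section{Proof of Finite-Time Structure Recovery}\label{app:main}

Stage 1 proves Theorem~\ref{thm:lock} and uses nothing else in this paper. Stage 2 checks its hypotheses for each of the two iterations.

\subsection{Stage 1: Locking (Theorem \ref{thm:lock})}\label{app:lock}

Put $\Delta=W_{k+1}-W^*$ and $u=-H\Delta$. Soft thresholding subtracts $\eta T_k\circ\zeta$ from its argument, where $|\zeta_e|\le1$, and $\zeta_e=\sign(W_{k+1,e})$ whenever $W_{k+1,e}\ne0$. Rearranging the update gives
\[
u=T_k\circ\zeta+\xi_k+(\eta^{-1}I-H)(W_{k+1}-W_k).
\]
For all large $k$, the entries of the last term have size at most $\gamma^2\lambda/4$. Set $a=(1+\gamma/2+\gamma^2/4)\lambda<2\lambda$. By \eqref{eq:margin}, we have $\norm{u_S}_\infty\le a$ and
\[
u_e\sign(\Delta_e)\ge(1-\gamma/2-\gamma^2/4)\lambda>(1-\gamma)a\qquad(e\notin S,\ \Delta_e\ne0).
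\]
Eliminate $\Delta_S$ from $H\Delta=-u$ and take the inner product with $\Delta_{S^c}$:
\[
\sum_{e\notin S}\Delta_e\bigl[u_e-(H_{S^cS}H_{SS}^{-1}u_S)_e\bigr]
=-\Delta_{S^c}^\top\bigl(H_{S^cS^c}-H_{S^cS}H_{SS}^{-1}H_{SS^c}\bigr)\Delta_{S^c}\le0 .
\]
The inequality holds because a Schur complement of $H\succeq0$ is positive semidefinite. Since $\norm{H_{S^cS}H_{SS}^{-1}u_S}_\infty\le(1-\gamma)a$, every summand with $\Delta_e\ne0$ is positive. Hence $\Delta_{S^c}=0$. It follows that $\Delta_S=-H_{SS}^{-1}u_S$, so $\norm{\Delta_S}_\infty\le a\norm{H_{SS}^{-1}}_\infty<b$. Thus $\sign(W_{k+1})=\sign(W^*)$. \qed

\subsection{Stage 2a: SPG-AHOC with an Order (Theorem \ref{thm:main}(a))}

No free coordinate lies in $B$. By \eqref{eq:score}, \eqref{eq:bmin} and continuity, there is $r\in(0,1]$ such that $\norm{\Sh-\Sigma}_{\max}\le r$ implies $|G_e|\le\gamma\lambda/8$ on the free coordinates, and also
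\begin{equation}\label{eq:sample}
\norm{H_{S^cS}H_{SS}^{-1}}_\infty\le1-\gamma/2,\qquad b\ge2\lambda\norm{H_{SS}^{-1}}_\infty .
\end{equation}
This event has the required probability by \eqref{eq:conc}.

The update \eqref{eq:spg} has the form in Theorem~\ref{thm:lock}, with $T_{k,e}=\lambda$ and $\xi_k=G+\nabla\widetilde P(W_k)$. Lemma~\ref{lem:smooth}(ii) and the bound on $\delta$ give $\norm{\xi_k}_\infty\le\gamma\lambda/4$.

The iterate $W_{k+1}$ minimizes $\ip{\nabla(f+\widetilde P)(W_k)}{V}+\lambda\norm{V}_1+\norm{V-W_k}_F^2/(2\eta)$ over $V$. Compare with $V=W_k$ and use the Lipschitz bound on the gradient. This shows that each step lowers $f+\widetilde P+\lambda\norm{\cdot}_1$ by at least $\frac12(\eta^{-1}-L)\norm{W_{k+1}-W_k}_F^2$. That function is nonnegative, so the steps tend to zero. Apply Theorem~\ref{thm:lock} with $\gamma/2$ in place of $\gamma$. \qed

\subsection{Stage 2b: The Unsmoothed Iteration (Theorem \ref{thm:main}(b))}

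The constants $c,C$ do not depend on $\theta\in(0,1]$, which we decrease finitely many times. Work on the event $\norm{\Sh-\Sigma}_{\max}\le\theta\lambda$. By \eqref{eq:conc}, it has probability at least $1-2d^2e^{-c\theta^2\lambda^2N}$. For small $\theta$, continuity and $\lambda\le\theta$ give $H\succeq cI$ and \eqref{eq:sample}. By \eqref{eq:score}, $|G_e|\le C$ on $B$ and $|G_e|\le C\theta\lambda$ off $B$. Let $\cU$ be the closed ball $\norm{W-W^*}_F\le b/2$. If $W\in\cU$, then $|W|\in\cA$.

\textbf{Step 1: The Penalty Is Small on $\cZ$.}
Let $W=W^*+\Delta\in\cU$. Expanding $f$ and using $P(|W^*|)=0$,
\begin{align*}
\Phi(W)-\Phi(W^*)&\ge c\norm{\Delta}_F^2-C\lambda\norm{\Delta}_F-C\sum_{e\in B}|W_e|+P(|W|)\\
&\ge\tfrac c2\norm{\Delta}_F^2-C\lambda^2+\tfrac12P(|W|).
\end{align*}
The second line uses the first bound of Lemma~\ref{lem:exact}, with $\mu\ge1/\theta$ and $\theta$ small. Since $\lambda^2\le\theta\lambda$,
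\begin{equation}\label{eq:zone}
\norm{W-W^*}_F^2+P(|W|)\le C\theta\lambda\qquad(W\in\cZ).
\end{equation}
In particular, for small $\theta$ the set $\cZ$ does not meet the boundary of $\cU$.

\textbf{Step 2: The Thresholds.}
Let $W_k\in\cZ$. Lemma~\ref{lem:exact} and \eqref{eq:zone} give
\begin{align*}
T_{k,e}+|G_e|&\le\lambda+C\theta\lambda&&(e\in S),\\
T_{k,e}-|G_e|&\ge\lambda-C\theta\lambda+(c/\theta-C)\mathbf 1_{\{e\in B\}}&&(\text{all }e).
\end{align*}
For small $\theta$, this gives $T_k\ge0$. It also gives \eqref{eq:margin} with $\xi_k=G$ and with $\gamma/2$ in place of $\gamma$.

\textbf{Step 3: The Run Stays in $\cZ$.}
We use the capture argument for majorization methods \citep{jf}. Let $W_k\in\cZ$. The iterate $W_{k+1}$ minimizes the convex function
\[
m(V)=\Phi(W_k)+\ip{\nabla f(W_k)}{V-W_k}+\ip{T_k}{|V|-|W_k|}+\frac1{2\eta}\norm{V-W_k}_F^2 .
\]
So $m\le m(W_k)=\Phi(W_k)$ on the segment from $W_k$ to $W_{k+1}$. The Lipschitz bounds on $\nabla f$ and $\nabla P$, together with $\norm{|V|-|W_k|}_F\le\norm{V-W_k}_F$, give
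\begin{equation}\label{eq:major}
\Phi(V)+\tfrac12(\eta^{-1}-L)\norm{V-W_k}_F^2\le m(V)\qquad(V\in\cU).
\end{equation}
Every point of the segment that lies in $\cU$ therefore lies in $\cZ$. By Step 1 the segment never reaches the boundary of $\cU$, so $W_{k+1}\in\cZ$.

By induction the whole run lies in $\cZ$. Take $V=W_{k+1}$ in \eqref{eq:major} and sum over $k$. Since $\Phi\ge0$, the steps tend to zero. Theorem~\ref{thm:lock}, with $\gamma/2$ in place of $\gamma$, completes the proof. \qed

\end{document}
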